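# Importance-Based Layer Pruning Without Error Feedback: Near-Tight Upload Bounds for Strongly Convex Federated Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Energy-aware federated learning (FL) systems such as FLEAT let each device omit the layers of its update that have the smallest norm. Averaging such uploads is biased. We determine how much of this bias any server can remove, and at what cost. The losses are smooth and strongly convex, and the devices are stateless and upload only the kept layers of one exact gradient. Let $m$ be the largest number of omitted parameters and $r$ the normalized inverse accuracy. For a fixed number of devices, number of layers and condition number, we prove a threshold in the kept fraction $\gamma$ of the squared gradient norm. If $1-\gamma\le c/r$, then $O(\log r)$ uploads suffice. If $1-\gamma\ge C/r$, the optimal number of uploads over all randomized servers is $\min\{mr,\ m^{4/3}r^{2/3}\}$, up to logarithmic factors. The same law holds for large $r$ when devices keep a fixed number of top layers. The upper bound comes from a server that reconstructs omitted layers and converges to the exact optimum, even from one layer per upload. Beyond the threshold, more than $m/8$ uploads remain necessary even if devices take local gradient steps and report their loss and coverage.**

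***Index Terms*—Federated Learning (FL), Layer Pruning, Top-$k$ Sparsification, Oracle Complexity, Energy-Accuracy Trade-off**

## I. Introduction

A battery-powered device can save radio energy by sending only the important part of its update. FLEAT, due to Dogani, Namvar, Khodarahmi, Khunjush and Laoutaris [1], is built on this idea. Each device ranks its layers by gradient norm, omits the lowest ones, and keeps no record of the omitted values. The server compensates by averaging each layer over the devices that sent it. The analysis in [1] measures the damage through the *coverage* $\gamma$, the fraction of the squared norm that is kept.

**Challenges:** The question behind this design is how much energy a given accuracy requires when devices prune in this way. An analysis of one aggregation rule cannot answer it. A server could also recycle old layers, use momentum, or send probe models that expose the omitted layers, and a lower bound must cover all such strategies. In the other direction, it is unclear that exact training is possible at all. With heterogeneous data, a layer may be omitted by every device throughout a neighborhood of the optimum.

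**Our Proposal:** We treat a pruning device as an oracle and allow the server to run any algorithm. Our server, RECAP (REConstruction After Pruning), writes a device's loss as the area under a regularization path. It computes points of this path from top layers alone and differentiates the area to recover the omitted layers.

**Our Contribution.** We prove upper and lower bounds on the number of uploads. For fixed numbers of devices and layers and a fixed condition number, they match up to logarithms in both the omitted dimension and the accuracy. To our knowledge, these are the first bounds for Top-$k$ type pruning without error feedback that are optimal over all servers.

**Our findings.** Consider smooth strongly convex losses and stateless devices that prune one exact gradient. With the three parameters above fixed, we find the following.

- *Coverage has a threshold.* Plain averaging converges linearly down to a relative error of order $1-\gamma$. No server can go a large constant factor below this level with a dimension-free number of uploads.
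- *The bias is removable at a known price.* Below that level, relative error $1/r$ takes $\widetilde\Theta(\min\{mr,m^{4/3}r^{2/3}\})$ uploads. Even omitting only the smallest coordinate changes the dependence on the error $\varepsilon$ from $\log(1/\varepsilon)$ to $\varepsilon^{-2/3}$.
- *Local steps do not remove the dimension.* More than $m/8$ uploads are still needed below that level with any number of local gradient steps, even if devices report their loss and coverage.

## II. Related Work

**Layer-wise and energy-aware pruning.** FedLP [2] prunes whole layers, and later schemes select layers by divergence [3] or recycle earlier updates at the server [4]. Recent work weights importance by energy cost [5] or analyzes fixed masks under a gradient-alignment assumption [6]. Like [1], these papers study particular algorithms.

**Biased compression and its repairs.** Beznosikov et al. [7] show that averaging Top-1 gradients can diverge, and biased gradient methods generally converge only to a neighborhood of the optimum [8]. The standard repairs change what the device sends, through error feedback [9], [10], unbiased compression [11] or linear sketches [12]. We ask what is possible when the device is left unchanged.

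**Lower bounds for compression.** The bounds in [13]–[15] let the algorithm choose the vector that is compressed. They therefore permit error feedback and do not measure the cost of its absence.

**Determination by slopes.** A convex function that is bounded below is determined, up to a constant, by the norm of its gradient [16]. Metric and stable versions are known [17], [18]. This is the qualitative reason that pruning loses no information. These works do not give query bounds.

**Derivative-free optimization and quadrature.** We use symmetric two-point differences [19] along random orthogonal directions [20]. The exponent $2/3$ originates in Bakhvalov's $n^{-3/2}$ rate for randomized integration of Lipschitz functions, and our hard instance adapts his independent-cell construction; see [21], [22]. The forward and backward steps of our path solver resemble those of stagewise Lasso [23].

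**Positioning and key distinctions.** There are two new technical ingredients. The first is a linearly convergent path solver that sees one layer per query and whose query count does not depend on layer sizes. The second is a hard instance in which an upload reveals at most one linear measurement of one of many hidden vectors. Table I compares the resulting guarantees.

TABLE I. **D** = devices only prune their own update by importance. **X** = exact convergence under heterogeneity. **S** = lower bound for every server with such devices.

| Approach | D | X | S |
|---|---|---|---|
| Averaging pruned updates [1], [7] | ✓ | ✗ | ✗ |
| Error feedback [10] | ✗ | ✓ | ✗ |
| This paper | ✓ | ✓ | ✓ |

## III. System Model

### A. Entities, Losses, and Notation

A model $w=(w(1),\dots,w(L))\in\mathbb R^d$ has $L\ge2$ layers. We write $\|\cdot\|$ for the Euclidean norm and $\|w\|_{1,2}=\sum_l\|w(l)\|$. There are $K\ge2$ devices, and the objective is $F=\frac1K\sum_kf_k$, with minimizer $w^*$.

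**Assumption 1 (Losses).** Each $f_k$ is $\mu$-strongly convex, has a $\beta$-Lipschitz gradient, and satisfies $\|\nabla f_k(0)\|\le G$. The constants are known, and $\kappa=\beta/\mu\ge2$.

No similarity between the devices is assumed. For a target error $\varepsilon$ we put
$$r=\frac{G^2}{\mu\varepsilon},$$
and we assume $r\ge1$.

### B. Upload Protocol and Pruning Rules

A *pruning rule* assigns a set $S(g)$ of layers to each $g\in\mathbb R^d$. In one *upload*, the server sends any model $w$ to any device $k$. The device computes $g=\nabla f_k(w)$ and returns $S(g)$ and the layers $g(l)$, $l\in S(g)$.

The server may be adaptive and randomized, with unlimited memory and computation. Let $U$ be the smallest budget of uploads with which some server outputs $\hat w$ satisfying $F(\hat w)-F(w^*)\le\varepsilon$ with probability at least $2/3$, on every instance obeying Assumption 1.

The upper bound uses the first of the following properties, and the lower bounds use the second.

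**Assumption 2 (Top layer kept).** $S(g)$ contains a layer of largest norm and omits at most $m$ parameters, where $m\ge1$.

**Assumption 3 (Small layers omitted).** There are $\theta\in(0,1]$ and a set $H$ of layers, with $m\ge1$ parameters in total and $s=L-|H|\ge1$, such that $S(g)=H^c$ whenever
$$\min_{l\notin H}\|g(l)\|>0\quad\text{and}\quad\|g(H)\|\le\theta\min_{l\notin H}\|g(l)\|.$$

Two standard rules satisfy both assumptions with the same $m$.

- The *top-$s$ rule* keeps the $s$ layers of largest norm, $1\le s<L$. Take $\theta=1/2$, and let $H$ consist of the $L-s$ layers with the most parameters. Coordinate Top-$k$ is the case $L=d$.
- The *coverage-$\gamma$ rule*, $0<\gamma<1$, keeps the shortest nonempty list of top layers that carries at least $\gamma\|g\|^2$. Take $s=1$ and $\theta=\sqrt{1-\gamma}$, and let $H^c$ be a layer with the fewest parameters. Assumption 3 holds because $1/(2-\gamma)\ge\gamma$.

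Algorithm 1 of [1] also satisfies Assumption 3, with $\theta=1/2$, if the layers have equal size, the pruning ratio is $|H|/L$, and its structural constraints allow $H$ to be omitted.

### C. Energy Model

In [1, Eq. (12)], every exchange pays for a full-model download and a local computation, whatever the mask. If an upload costs between $E_{\min}>0$ and $E_{\max}$, the optimal total energy lies between $E_{\min}U$ and $E_{\max}U$. We therefore state all results in terms of $U$.

## IV. RECAP

### A. Overview and Structure

The server runs projected gradient descent on the ball $B=\{\|w\|\le G/\mu\}$:
$$w_0=0,\qquad w_{t+1}=\Pi_B(w_t-\hat g_t/\beta).\tag{1}$$
This ball contains $w^*$, and $\|\nabla f_k\|\le2\kappa G$ on it. Set
$$\eta=\frac{G}{\sqrt{6\kappa r}},\qquad J=\Big\lceil\frac\kappa2\ln(6\kappa r)\Big\rceil.$$

**Lemma 1 (Outer loop).** *Suppose that $\mathbb E[\|\hat g_t-\nabla F(w_t)\|^2\mid w_t]\le\eta^2$ for all $t$. Then $w_J$ has error at most $\varepsilon$ with probability at least $2/3$.*

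*Proof Sketch.* This is the usual contraction argument for inexact gradients; see Appendix A-A. □

Replacing omitted layers by zeros gives a gradient error of at most $2\kappa G\sqrt{1-\gamma}$. Lemma 1 therefore settles the case of high coverage.

**Proposition 1 (High coverage).** *If every upload has coverage at least $\gamma$ and $1-\gamma\le1/(24\kappa^3r)$, then $U\le KJ$.*

At lower coverage, RECAP obtains $\hat g_t$ by reconstructing the omitted layers.

### B. The Loss as an Area

Fix a device with loss $f$. For $x\in\mathbb R^d$ and $\lambda\ge0$, define
$$z(x,\lambda)=\arg\min_z\big\{f(z)+\lambda\|z-x\|_{1,2}\big\},\qquad\rho(x,\lambda)=\|z(x,\lambda)-x\|_{1,2}.$$

**Lemma 2 (Area formula).** *If $\Lambda\ge\|\nabla f(x)\|$, then*
$$f(x)-\min f=\int_0^\Lambda\rho(x,\lambda)\,d\lambda.\tag{2}$$
*Moreover, $\rho$ is $\kappa\sqrt L$-Lipschitz in $x$ and $(L/\mu)$-Lipschitz in $\lambda$.*

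*Proof Sketch.* Formula (2) is an instance of the envelope theorem, and the Lipschitz bounds follow from strong convexity. Appendix A-B gives the complete proof. □

### C. Computing the Path from Top Layers

At $z(x,\lambda)$, every layer that differs from $x$ has gradient norm exactly $\lambda$. These layers are tied for the top, and a nearby query may show only one of them. Algorithm 1 handles this without knowing which layers are active.

Translate coordinates so that $x=0$, and write $\varphi=f+\lambda\|\cdot\|_{1,2}$. Let $\operatorname{sh}(v,t)=(1-t/\|v\|)_+\,v$, with $\operatorname{sh}(0,t)=0$.

> **Algorithm 1** One epoch of the path solver
>
> **Input:** $z$ and $E>0$ with $\varphi(z)-\min\varphi\le E$.
>
> Set $R=\sqrt{\mu E/(16L\beta^2)}$, $N=\lceil24L\kappa\rceil$, $\sigma=R/N$ and $w=z$. Repeat:
>
> 1. Request an upload at $w$. Let $g(l)$ be a received layer of largest norm.
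> 2. Set $v=\operatorname{sh}(w(l)-g(l)/\beta,\ \lambda/\beta)$.
> 3. If $\|v-w(l)\|>\sigma$, *advance*: set $w(l)\leftarrow v$. Otherwise *retreat*: set $w(j)\leftarrow\operatorname{sh}(w(j),\sigma)$ for every layer $j$.
> 4. Test the following in order.
>    - (a) If $\|w-z\|\ge R$, return $(w+z)/2$.
>    - (b) If there have been $N^2$ advances, return $w$.
>    - (c) If there have been $N$ retreats, return $w$.

**Lemma 3 (Linear convergence).** *Under Assumptions 1 and 2, an epoch returns a point whose $\varphi$-gap is at most $\big(1-\frac1{256L\kappa^2}\big)E$. Consequently, if $\|\nabla f(x)\|\le\Lambda$, the server can compute $z(x,\lambda)$ to within $\delta$ using*
$$O\big(L^3\kappa^4\log(2+\Lambda/(\mu\delta))\big)$$
*uploads.*

*Proof Sketch.* Retreats barely increase $\varphi$, so if the iterate travels far, the midpoint is better by strong convexity. If it stays close through $N$ retreats, every layer has been either updated or shrunk to zero, which certifies near-optimality. Appendix A-C gives the complete proof. □

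### D. Upper Bound on the Number of Uploads

To estimate $\nabla f(x)$ at $x\in B$, the server first requests an upload at $x$. It then draws a uniformly random orthonormal basis $u_1,\dots,u_{m'}$ of the omitted coordinates, where $m'\le m$. Set $h=\eta/(5\beta)$, $\Lambda=4\kappa G$ and
$$q_u(\lambda)=\frac{\rho(x+hu,\lambda)-\rho(x-hu,\lambda)}{2h}.$$
Split $[0,\Lambda]$ into $n$ equal intervals, and draw the $\lambda_{ij}$ independently, with $\lambda_{ij}$ uniform on the $i$-th interval. The estimate of the omitted part of the gradient is
$$\sum_{j=1}^{m'}\Big(\frac\Lambda n\sum_{i=1}^nq_{u_j}(\lambda_{ij})\Big)u_j,\tag{3}$$
with each value of $\rho$ computed by Lemma 3.

**Theorem 1 (Exact convergence with unchanged devices).** *Under Assumptions 1 and 2,*
$$U\le C_{L,\kappa}\,\min\{mr,\ Km^{4/3}r^{2/3}\}\,\log^2(2mr),$$
*where $C_{L,\kappa}$ is polynomial in $L$ and $\kappa$.*

*Proof Sketch.* The two Lipschitz bounds of Lemma 2 give two variance bounds for (3). They show that $n$ of order $r$ suffices, and that $n$ of order $m^{1/3}r^{2/3}$ also suffices. Appendix A-D gives the complete proof. □

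## V. Lower Bounds for Every Server

### A. The Hard Instance

Write $w=(x,y)$, where $y=w(H)\in\mathbb R^m$. Let $e$ vanish on $H$ and have norm one in every other layer. We give $\lfloor K/2\rfloor$ devices each of the losses
$$f_+(w)=\tfrac12\|w-e\|^2+P(w),\qquad f_-(w)=\tfrac12\|w+e\|^2.\tag{4}$$
If $K$ is odd, the remaining device has loss $\frac12\|w\|^2$. Near the origin, the gradients $\mp e$ dominate the masks but cancel in $F$. The minimizer is then determined by the small perturbation $P$.

By (2), $P$ cannot be hidden completely. We instead reveal it gradually across $n$ thin shells. Fix a nonincreasing $C^2$ function $\chi$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. Set
$$M=\sqrt{nm}+m,\qquad\nu=\frac n{\sqrt M},\qquad b=\sqrt{\frac m{nM}},$$
$$\chi_i(x)=\chi\big(n(4\|x\|-1)-n+i\big),\qquad\psi(y)=\chi(2\|y\|/b-1).$$
For independent standard Gaussian vectors $a_1,\dots,a_n\in\mathbb R^m$, define
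$$P(x,y)=\frac{c_1}{n^2}\,\psi(y)\sum_{i=1}^n\chi_i(x)\sin\big(\nu\langle a_i,y\rangle\big).\tag{5}$$
This function is $C^2$ and vanishes outside $\Omega=\{\|x\|\le\frac12,\ \|y\|\le b\}$. The sine caps the height of each term while preserving its slope at $y=0$. This permits thinner shells than linear terms would.

**Lemma 4 (Smoothness).** *There is an absolute constant $c_1>0$ such that, for all $n$ and $m$, with probability at least $0.99$ the following hold everywhere:*
$$\|\nabla^2P\|\le10^{-3},\qquad\|\nabla_xP\|\le10^{-3},\qquad\|\nabla_yP\|\le10^{-3}b.\tag{6}$$

*Proof Sketch.* The curvatures of the sine terms have random signs and largely cancel, uniformly in $y$. Appendix B-A gives the complete proof. □

### B. Matching Lower Bound

**Theorem 2 (Lower bound).** *There are absolute constants $c,C>0$ such that, under Assumptions 1 and 3, if $\theta^2r\ge Cs$ then*
$$U\ge c\,\min\{mr/s,\ m^{4/3}(r/s)^{2/3}\}.$$

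*Proof Sketch.* An upload reveals at most one number $\langle a_i,y\rangle$. Locating $w^*$ requires estimating $\sum_ia_i$, which takes more than $nm/2$ such numbers. Appendix B-B gives the complete proof. □

Proposition 1 and Theorems 1 and 2 together give the main result.

**Corollary 1 (Coverage threshold and optimal cost).** *Fix $K$, $L$ and $\kappa$, and let the layer sizes be arbitrary. For the coverage-$\gamma$ rule,*
$$U=\begin{cases}O(\log 2r)&\text{if }1-\gamma\le1/(24\kappa^3r),\\[2pt]\widetilde\Theta\big(\min\{mr,\ m^{4/3}r^{2/3}\}\big)&\text{if }1-\gamma\ge C/r.\end{cases}$$
*For the top-$s$ rule, the second estimate holds whenever $r\ge4Cs$. Here $\widetilde\Theta$ hides a factor $\log^2(2mr)$. If also $r\le m$, the constants in the second estimate do not depend on $K$.*

### C. Local Steps and Telemetry

FLEAT devices also take local steps and report their coverage. Consider therefore a stronger upload. The server chooses $w$, a number of steps $\tau\ge1$ and a step size $\alpha\in(0,1/\beta]$. The device takes $\tau$ gradient steps and prunes the resulting displacement $\Delta$. It also reports $f_k(w)$ and $\|\Delta\|$, which determines the coverage. Let $U^+$ be the optimal number of such uploads.

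**Theorem 3 (The dimension cost persists).** *Under Assumptions 1 and 3, if $\theta^2r\ge Cs$ for a large enough absolute constant $C$, then $U^+>m/8$. Under Assumptions 1 and 2, $U^+\le K(m+1)J$.*

*Proof Sketch.* We hide a single unit vector $v$. By rotational symmetry, everything the device reports depends on $v$ only through $\langle v,y\rangle$. The upper bound takes finite differences of the reported losses. Appendix B-C gives the complete proof. □

Thus a fixed rule satisfying Assumption 3 admits no dimension-free convergence rate. In particular, the rate stated in [1, Corollary 1] cannot hold in general at a fixed pruning ratio. On instance (4) with $b\le\theta/5$ and one local step, the aggregation rule of [1] never leaves the non-stationary point $w=0$.

## VI. Conclusion

For smooth strongly convex losses, a server can remove the bias of importance-based pruning without any help from the devices. Below a relative error of order $1-\gamma$, however, the worst-case number of uploads grows at least linearly in the number of omitted parameters. An energy-efficient system must therefore raise coverage as the error falls, or change what its devices send. RECAP establishes the optimal rate and is not meant as a practical substitute for either option.

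Several questions remain open. Our bounds differ by logarithms, by polynomial factors in $L$ and $\kappa$, and by a factor of up to $K$ when $r>m$. For local steps without loss reports, we prove the dimension cost but do not determine the dependence on $r$.

## Appendix A: Proofs for Section IV

### A. Proof of Lemma 1

An exact gradient step contracts the distance to $w^*$ by the factor $1-1/\kappa$, and $\Pi_B$ is nonexpansive. Minkowski's inequality gives
$$\big(\mathbb E\|w_J-w^*\|^2\big)^{1/2}\le(1-1/\kappa)^J\frac G\mu+\frac\eta\mu\le\frac{2\eta}\mu.$$
By smoothness, the expected error is at most $2\kappa\eta^2/\mu=\varepsilon/3$. Markov's inequality completes the proof. □

### B. Proof of Lemma 2

Let $v=z(x,\lambda)-x$ and $v'=z(x',\lambda')-x'$. Optimality gives
$$\nabla f(x+v)=-\lambda\xi,\qquad\nabla f(x'+v')=-\lambda'\xi',$$
where $\xi$ and $\xi'$ are subgradients of $\|\cdot\|_{1,2}$ at $v$ and $v'$. We have $\langle\xi-\xi',v-v'\rangle\ge0$ and $\|\xi'\|\le\sqrt L$. Hence
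$$\mu\|v-v'\|^2-\beta\|x-x'\|\|v-v'\|\le\langle\nabla f(x+v)-\nabla f(x'+v'),v-v'\rangle\le\sqrt L\,|\lambda-\lambda'|\,\|v-v'\|.$$
Since $\|\cdot\|_{1,2}\le\sqrt L\|\cdot\|$, both Lipschitz bounds follow.

Let $V(\lambda)$ be the minimum value in the definition of $z(x,\lambda)$. For $\lambda'>\lambda$, substituting each minimizer into the other problem gives
$$(\lambda'-\lambda)\rho(x,\lambda')\le V(\lambda')-V(\lambda)\le(\lambda'-\lambda)\rho(x,\lambda).$$
Thus $V'=\rho(x,\cdot)$. Finally, $V(0)=\min f$, and $V(\Lambda)=f(x)$ because $z=x$ is optimal at $\lambda=\Lambda$. □

### C. Proof of Lemma 3

The vector $v$ in line 2 satisfies the proximal optimality condition
$$-g(l)-\beta(v-w(l))\in\lambda\,\partial\|\cdot\|(v).\tag{7}$$
An advance is a proximal gradient step in one layer, so it decreases $\varphi$ by at least $\beta\sigma^2/2$.

Before a retreat, (7) gives $\|g(l)\|\le\lambda+\beta\sigma$. By Assumption 2, every layer of $\nabla f(w)$ obeys the same bound. If layer $j$ shrinks by $\sigma_j\le\sigma$, then $\varphi$ increases by at most
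$$\sum_j\Big[(\lambda+\beta\sigma)\sigma_j-\lambda\sigma_j+\tfrac\beta2\sigma_j^2\Big]\le\tfrac32L\beta\sigma^2.$$
All retreats of an epoch together add at most $\frac32L\beta R^2/N\le\mu R^2/16$.

*Exit (a).* By strong convexity,
$$\varphi\Big(\frac{w+z}2\Big)\le\varphi(z)+\frac{\mu R^2}{32}-\frac{\mu R^2}8\le\varphi(z)-\frac{\mu R^2}{16}.$$

*Exit (b).* Here $\varphi(w)\le\varphi(z)-\beta R^2/2+\mu R^2/16\le\varphi(z)-\mu R^2/16$.

In both cases the decrease is at least $\mu R^2/16=E/(256L\kappa^2)$.

*Exit (c).* All iterates lie at distance less than $R$ from $z$, and the last step was a retreat. We construct a subgradient of $\varphi$ at the final point $w$ whose layers all have norm at most $4\beta R$.

Suppose that layer $j$ was advanced, the last time from the point $p$ to the value $v$. Then $w(j)=tv$ for some $t\in[0,1]$, so $\partial\|\cdot\|(v)\subseteq\partial\|\cdot\|(w(j))$. By (7), we may take
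$$\nabla_jf(w)-\nabla_jf(p)-\beta(v-p(j))$$
as layer $j$ of the subgradient. Its norm is at most $4\beta R$.

Suppose that layer $j$ was never advanced. Then $w(j)=\operatorname{sh}(z(j),R)$, and $\|w-z\|<R$ forces $w(j)=0$. The bound before the last retreat gives $\|\nabla_jf(w)\|\le\lambda+\beta\sigma+2\beta R$. So we may choose layer $j$ of the subgradient with norm at most $3\beta R$.

Strong convexity now gives $\varphi(w)-\min\varphi\le16L\beta^2R^2/(2\mu)=E/2$.

An epoch uses at most $N^2+N=O(L^2\kappa^2)$ uploads. Start from $z=x$ and $E=\Lambda^2/(2\mu)$, which is valid because $\varphi(x)-\min\varphi\le f(x)-\min f$. Multiply $E$ by $1-1/(256L\kappa^2)$ after each epoch, and stop once $E\le\mu\delta^2/2$. □

### D. Proof of Theorem 1

If $u$ is uniform on the unit sphere of $\mathbb R^{m'}$, and $\xi$ is odd and $A$-Lipschitz on the unit ball, then
$$\mathbb E\,\xi(u)^2\le2A^2/m'.\tag{8}$$
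For $m'\ge2$ this follows from the spherical Poincaré inequality $\operatorname{Var}\xi\le A^2/(m'-1)$. For $m'=1$ it follows from $\xi(0)=0$.

Since $\|\nabla f(x\pm hu)\|\le\Lambda$, formula (2) gives
$$D(u):=\frac{f(x+hu)-f(x-hu)}{2h}=\int_0^\Lambda q_u(\lambda)\,d\lambda.$$
We split the error of (3) into three parts.

*Finite differences.* The function $D(u)-\langle\nabla f(x),u\rangle$ is odd and $\beta h$-Lipschitz on the unit ball. By (8), the resulting error $e_1$ satisfies $\mathbb E\|e_1\|^2\le2\beta^2h^2\le\eta^2/9$.

*Quadrature.* Given the basis, the $j$-th coefficient in (3) has mean $D(u_j)$ and variance at most $(\Lambda/n)\int_0^\Lambda q_{u_j}^2$. By Lemma 2, $q_u(\lambda)$ is odd and $\kappa\sqrt L$-Lipschitz in $u$, so (8) applies to it.

The function $q_u$ is also $L/(\mu h)$-Lipschitz in $\lambda$. The same variance is therefore at most $n(\Lambda/n)^2\big(L\Lambda/(\mu hn)\big)^2$. Summing over $j$, the centered error $e_2$ satisfies
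$$\mathbb E\|e_2\|^2\le\min\Big\{\frac{2L\kappa^2\Lambda^2}n,\ \frac{25mL^2\kappa^2\Lambda^4}{\eta^2n^3}\Big\}.\tag{9}$$

*Path solver.* Apply Lemma 3 with $\delta=\eta h/(3\Lambda\sqrt{Lm})$. Each value of $\rho$ is then accurate to $\sqrt L\,\delta$, so the resulting error satisfies $\|e_3\|\le\eta/3$.

From here on, implied constants are polynomial in $L$ and $\kappa$. We have $\Lambda^2/\eta^2=96\kappa^3r$, so one estimate costs $O(mn\log(2mr))$ uploads. There are two ways to form $\hat g_t$.

1. Estimate the gradient of every device and average. By (9), some $n=O(m^{1/3}r^{2/3})$ gives $\mathbb E\|e_2\|^2\le\eta^2/9$.
2. Average $T$ independent estimates with $n=1$, each from a uniformly random device. The errors from device sampling and quadrature are centered. Their average has second moment at most $(4\kappa^2G^2+2L\kappa^2\Lambda^2)/T$, which is at most $\eta^2/9$ for some $T=O(r)$.

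By Minkowski's inequality, averaging preserves the bounds on $e_1$ and $e_3$. In both cases the root-mean-square error is at most $\eta$. Using the cheaper option in each of the $J$ iterations of Lemma 1 proves the theorem. □

## Appendix B: Proofs for Section V

Throughout this appendix, $\lesssim$ hides absolute constants.

### A. Proof of Lemma 4

We use three standard facts from [24]. Below, the $X_i$ are independent integrable random vectors in a separable Banach space, and the $\epsilon_i$ are independent random signs.

- *Contraction.* If the $\phi_i$ are 1-Lipschitz with $\phi_i(0)=0$, then $\mathbb E\sup_{t\in T}|\sum_i\epsilon_i\phi_i(t_i)|\le2\,\mathbb E\sup_{t\in T}|\sum_i\epsilon_it_i|$ for bounded $T\subset\mathbb R^n$.
- *Yurinskii's decomposition.* $\|\sum_iX_i\|-\mathbb E\|\sum_iX_i\|$ is a sum of martingale differences $d_i$, for the natural filtration, with $|d_i|\le\|X_i\|+\mathbb E\|X_i\|$.
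- *Lévy's inequality.* If the $X_i$ are symmetric, then $\Pr(\max_j\|\sum_{i\le j}X_i\|>t)\le2\Pr(\|\sum_{i\le n}X_i\|>t)$.

Let $W_j(y)=\sum_{i\le j}\sin\langle a_i,y\rangle$. We first show that, with probability at least $0.99$, for all $j\le n$,
$$\sup_{\|y\|\le1}\|\nabla^2W_j(y)\|\lesssim M,\qquad\|\nabla W_j(0)\|\lesssim\sqrt{nm},\qquad\|a_j\|^2\lesssim M.\tag{10}$$

Fix a unit vector $u$. Regard $X_i(y)=\langle a_i,u\rangle^2\sin\langle a_i,y\rangle$ as a continuous function on the unit ball, with the supremum norm. The $X_i$ are symmetric, and $\|X_i\|\le\langle a_i,u\rangle^2$. Inserting random signs and applying contraction with $t_i=\langle a_i,u\rangle^2\langle a_i,y\rangle$ gives
$$\mathbb E\Big\|\sum_iX_i\Big\|\le2\,\mathbb E\Big\|\sum_i\epsilon_i\langle a_i,u\rangle^2a_i\Big\|\le2\sqrt{15nm}.$$
The martingale differences are bounded by $\langle a_i,u\rangle^2+1$, which is subexponential and independent of the past. By Bernstein's inequality, $\|\sum_iX_i\|\lesssim\sqrt{nm}+m$ except with probability $e^{-10m}$.

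Now apply Lévy's inequality, and take a union bound over a $1/4$-net of at most $9^m$ unit vectors $u$. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on this net. This proves the first bound in (10), except with probability $2\cdot9^me^{-10m}<0.001$.

The second bound follows from Doob's maximal inequality and $\mathbb E\|\sum_ia_i\|^2=nm$. For the third, Chebyshev's inequality and a union bound give
$$\Pr\big(\max_j\|a_j\|^2>m+t\sqrt{nm}\big)\le2/t^2.$$
Large enough constants make the total failure probability at most $0.01$.

Assume (10). The parameters satisfy
$$\nu b\le1,\qquad\nu^2M=n^2,\qquad\nu\sqrt{nm}=n^2b.$$
So on $\|y\|\le b$, the function $y\mapsto W_j(\nu y)$ has Hessian $\lesssim n^2$, gradient $\lesssim n^2b$ and absolute value $\lesssim n^2b^2$.

For each $x$, the sum in (5) is a convex combination of two consecutive functions $W_j(\nu y)$, where $W_0=0$. Also $\|\nabla\psi\|\lesssim1/b$ and $\|\nabla^2\psi\|\lesssim1/b^2$. Hence $\|\nabla_yP\|\lesssim c_1b$ and $\|\nabla^2_{yy}P\|\lesssim c_1$.

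At each $x$, at most one $\chi_i$ has a nonzero first or second derivative. These derivatives are $\lesssim n$ and $\lesssim n^2$, respectively. Hence $\|\nabla_xP\|\lesssim c_1$ and $\|\nabla^2_{xx}P\|\lesssim c_1$. Finally, $|\sin t|\le|t|$ gives
$$\|\nabla^2_{xy}P\|\lesssim(c_1/n)\,\nu\|a_i\|\lesssim c_1.$$
A small enough $c_1$ yields (6). □

### B. Proof of Theorem 2

*Step 1: Scaling.* Assume (6), and note that $b\le1$. Replace every loss $f$ by $\frac32\mu D^2f(w/D)$, where $D=G/(2\mu\sqrt s)$. Since $\kappa\ge2$, the new losses satisfy Assumption 1. The condition in Assumption 3 is invariant under scaling. We may therefore work with (4) and the target error
$$\varepsilon'=\frac{8s}{3r}.$$
For now, suppose that
$$\frac{600\sqrt{\varepsilon'}}{c_1}\le b\le\frac\theta5.\tag{11}$$

*Step 2: What an upload reveals.* Only uploads of $f_+$ at points of $\Omega$ can depend on the $a_i$. At such a point, (6) shows that every layer of $\nabla f_+$ outside $H$ has norm at least $0.4$, while $\|\nabla_yf_+\|\le2b$. By (11) and Assumption 3, the mask is $H^c$. The returned layers are those of
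$$x-e+\frac{c_1}{n^2}\,\psi(y)\sin(\nu\langle a_i,y\rangle)\,\nabla\chi_i(x),$$
where the index $i$ depends only on $x$.

We use this mask and this formula to answer such queries even when (6) fails. Every answer is then a function of the query and of at most one number $\langle a_i,y\rangle$.

*Step 3: What success requires.* Up to a constant, $F=\frac12\|w\|^2+\omega P$ with $\omega=\lfloor K/2\rfloor/K\in[\frac13,\frac12]$. Also
$$\nabla P(0)=(0,\ c_1bZ),\qquad Z=\frac1{\sqrt{nm}}\sum_ia_i.$$
From $w^*=-\omega\nabla P(w^*)$ and (6), we get $\|w^*\|\le2\|\omega\nabla P(0)\|$, and then
$$\|w^*+\omega\nabla P(0)\|\le10^{-3}\|\omega\nabla P(0)\|.$$
A successful output $\hat w=(\hat x,\hat y)$ satisfies $\|\hat w-w^*\|\le2\sqrt{\varepsilon'}\le\omega c_1b/100$. Hence $\hat Z=-\hat y/(\omega c_1b)$ satisfies
$$\|\hat Z-Z\|\le\frac1{100}+\frac{\|Z\|}{1000}.\tag{12}$$

*Step 4: Estimating $Z$ is hard.* Suppose that the server makes at most $nm/2$ uploads. Give it the numbers $\langle a_i,y\rangle$ themselves, and condition on them and on its random seed.

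By successive Gaussian conditioning, the $a_i$ remain independent Gaussians. The covariance of $a_i$ is the projection onto the orthogonal complement of the vectors against which it was measured. So $Z$ is conditionally Gaussian, with covariance $\Sigma$ of trace at least $1/2$. For every $t>0$,
$$\Pr\big(\|Z-\hat Z\|\le\tfrac1{50}\big)\le e^{t/2500}\det(I+2t\Sigma)^{-1/2}\le e^{t/2500}\,t^{-1/2}.$$
At $t=1250$ this is less than $0.05$.

Since $\mathbb E\|Z\|^2=1$, we also have $\Pr(\|Z\|>10)\le0.01$. By (12), the probability that (6) holds and the server succeeds is at most $0.06$. For a correct server it is at least $0.99\cdot\frac23$. Therefore $U>nm/2$.

*Step 5: Choice of $n$.* We have $b^{-2}=n+n^{3/2}/\sqrt m$. This quantity is at most $2$ at $n=1$, and it grows by a factor less than $3$ when $n$ increases by one.

The left inequality in (11) reads $b^{-2}\le c_2r/s$ for an absolute constant $c_2>0$. Let $n$ be the largest integer satisfying it, which exists when $C$ is large. Then $b^{-2}>c_2r/(3s)$. For large $C$, the hypothesis $\theta^2r\ge Cs$ now gives the right inequality in (11). It also follows that
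$$n\gtrsim\min\{r/s,\ m^{1/3}(r/s)^{2/3}\},$$
which proves the theorem. □

### C. Proof of Theorem 3

Let $b=\theta/5$, define $\psi$ and $\Omega$ with this $b$, and let $v$ be uniform on the unit sphere of $\mathbb R^m$. Use (4) with
$$P(x,y)=c_1b\,\chi(4\|x\|-1)\,\psi(y)\,\langle v,y\rangle.$$
For a small absolute $c_1$, the product rule gives (6) for every $v$. For large $C$, (11) holds. Steps 1 and 3 above apply with $Z=v$, so success implies $\|\hat Z-v\|\le1/50$.

After scaling, the step size is $\alpha'=\frac32\mu\alpha<1$. The local iterates of $f_+$, started at $w_0=(x_0,y_0)$, satisfy
$$w_{j+1}-e=(1-\alpha')(w_j-e)-\alpha'\nabla P(w_j).$$
Therefore
$$\Delta=-\big(1-(1-\alpha')^\tau\big)(w_0-e+\bar p),$$
where $\bar p$ is a convex combination of the vectors $\nabla P(w_j)$, $j<\tau$.

Until it enters $\Omega$, the trajectory moves along the segment from $w_0$ to $e$. Whether it enters $\Omega$ before step $\tau$ is thus independent of $v$. If it does not, the answer is independent of $v$.

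Suppose that it first enters at step $j<\tau$. Then $w_0-e=t(w_j-e)$ for some $t\ge1$. By (6), the vector $w_0-e+\bar p$ has norm at least $0.4t$ in each layer outside $H$, and norm at most $2tb$ on $H$. So the mask is $H^c$.

Applying one orthogonal map to both $v$ and $y_0$ applies it to every $y_j$ and leaves every $x_j$ unchanged. The kept layers, $\|\Delta\|$ and $f_+(w_0)$ therefore depend on $v$ only through $\langle v,y_0\rangle$.

Suppose that the server makes $q\le m/8$ such measurements. We may take their directions to be orthonormal. By rotational invariance, the results are distributed as the first $q$ coordinates of $v$. The component $v^\perp$ orthogonal to these directions is conditionally symmetric.

By Markov's inequality,
$$\Pr\big(\|v^\perp\|\le\tfrac12\big)\le\frac{4q}{3m}\le\frac16.$$
Otherwise, at most one of $v$ and $v-2v^\perp$ lies within $1/50$ of $\hat Z$. The success probability is thus at most $\frac16+\frac56\cdot\frac12<\frac23$, which proves $U^+>m/8$.

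For the upper bound, take $\tau=1$. One upload gives the kept layers of the gradient and the loss. At most $m$ further loss reports give forward differences along the omitted coordinates. With spacing $2\eta/(\beta\sqrt m)$, their total error is at most $\eta$. Lemma 1 then gives $U^+\le K(m+1)J$. □
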